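# K-adaptability with two solutions: which feasible sets allow approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of preparing two solutions of a combinatorial optimization problem so that the better one has small expected cost over a finite list of scenarios. Buchheim and Pruente left open whether this problem belongs to APX. For non-negative costs, we classify its approximability in terms of the *cuts* of the feasible set, the minimal sets of variables that cannot all be zero. On a class of feasible sets closed under products, the problem is trivial, equivalent to Odd Cycle Transversal, or NP-hard to approximate within any finite ratio, according to whether the largest cut has at most one, exactly two, or at least three elements. Our main result needs no closure assumption, but requires cuts of bounded size. It states that a single kind of minor, a product of choices among three alternatives, is the only obstruction to approximation. If this minor has a bounded number of factors, a ratio of $O(\sqrt{\log})$ is achievable in randomized quasi-polynomial time. This yields a trichotomy for all minor-closed classes with bounded cuts. An example shows that the bound on the cuts cannot be dropped.

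## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be the non-empty feasible set of a problem

$$\min\ \xi^\top x\quad\text{s.t. } x\in X \tag{P}$$

whose cost vector is one of $l$ scenarios $\xi_1,\dots,\xi_l$. In stochastic K-adaptability, one prepares $k$ solutions and uses the cheapest of them once the scenario is known. After absorbing the probabilities into the costs, this is the Min-E-Min Problem

$$\min\ \sum_{j=1}^l\min\{\xi_j^\top x_1,\dots,\xi_j^\top x_k\}\quad\text{s.t. } x_1,\dots,x_k\in X. \tag{mEm}$$

Buchheim and Pruente [6] proved that, for every fixed $k\ge3$, it is NP-hard to decide whether the optimal value is zero. This holds for $X=\{x\in\{0,1\}^n\mid x_n=1\}$ and non-negative objective values, and it excludes every approximation ratio. For $k=2$, they obtained a lower bound of $17/16$ and left membership in APX open.

Problem (mEm) is a segmentation problem in the sense of Kleinberg et al. [11], who proved NP-hardness for several underlying problems. Malaguti et al. [12] extended the model to uncertain constraints. The unconstrained problem with $k=2$ contains Minimum Error Correction. Bonizzoni et al. [5] showed that the latter has a logarithmic approximation, but no constant one under the Unique Games Conjecture. Their hardness proof starts from Min-UnCut, which a recent preprint [13] shows to be NP-hard within every constant factor. Together, these results give a negative answer to the APX question. They do not tell us whether the theorem for $k\ge3$ extends to $k=2$, and this turns out to depend on $X$.

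**Contribution** We determine when it extends, under either of two assumptions and for non-negative costs. For classes closed under products, it extends precisely when some cut has three or more elements (Theorem 4). This covers shortest paths and spanning trees. The feasible set used in [6] is an exception, on which the problem is equivalent to Odd Cycle Transversal. If costs may have either sign but objective values are non-negative, cubes are the only exception among powers of a fixed set (Theorem 5). These proofs are short reductions.

The main work is to remove the product assumption. Let $\tau(X)$ be the largest number of independent three-way choices that $X$ contains as a minor. If all cuts have bounded size, we show that $X$ is, up to domination, a union of $2^{\mathrm{poly}(\tau(X),\log n)}$ families of vertex covers, and that at least $(3/2)^{\tau(X)}$ families are needed (Theorem 6). An approximation algorithm and a trichotomy for minor-closed classes follow (Theorems 7 and 8).

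The closest structural results are those of Alekseev [2] for graphs and Yolov [14] for hypergraphs of bounded rank. They show that excluding many independent *two*-way choices leaves polynomially many minimal solutions. In our setting exponentially many may remain, and we bound the number of graphs needed to describe them. Our potential function adapts the method of counting shattered sets used by Alon et al. [3] for partial concept classes. Quasi-polynomial reductions to 2-SAT also appear in the work of Feder and Hell [9].

**Outline** Section 2 introduces cuts and minors. Section 3 contains the lower bounds and the classification for products. We prove the structure theorem in Section 4 and apply it in Section 5. Section 6 lists what remains open.

## 2 Preliminaries

Unless stated otherwise, $k=2$ and all costs are non-negative. Algorithms access $X$ through an oracle solving (P) for non-negative costs. In all hardness results, this oracle can be implemented in polynomial time.

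**Definition 1** A set $S\subseteq\{1,\dots,n\}$ is *free* if some $x\in X$ is zero on $S$. A *cut* is an inclusionwise minimal set that is not free. The largest size of a cut is denoted by $\rho(X)$, with $\rho(X)=0$ if there is no cut.

One oracle call tests whether $S$ is free and, if so, finds a solution avoiding it. For non-negative costs, the problem depends only on the free sets. We therefore identify feasible sets that have the same free sets.

**Definition 2** Let $K$ be free and let $L$ be disjoint from $K$. The projection of $\{x\in X\mid x \text{ is zero on } K\}$ onto the coordinates in $L$ is a *minor* of $X$.

A set $S\subseteq L$ is free in this minor if and only if $K\cup S$ is free in $X$. Let $U_s$ be the set of unit vectors in $\mathbb Q^s$. The cuts of the Cartesian power $U_s^t$ are $t$ disjoint sets of size $s$. We write $\tau(X)$ for the largest $t$ such that $U_3^t$ is a minor of $X$, up to renaming coordinates. Thus $\tau(X)\ge t$ if and only if there are pairwise disjoint sets $K,T_1,\dots,T_t$ with $|T_i|=3$ such that

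$$\begin{aligned}&K\cup T_i\ \text{ is not free for any } i,\\ &K\cup p_1\cup\dots\cup p_t\ \text{ is free for all pairs } p_i\subset T_i.\end{aligned}\tag{1}$$

**Lemma 1** *Given $K$ and $L$, Problem (mEm) on the corresponding minor reduces to (mEm) on $X$, for every $k$. The reduction preserves optimal values and approximation ratios.*

*Proof* Keep the costs on $L$. In every scenario, give each element of $K$ a cost larger than the sum of all original costs, and give the remaining elements cost zero. Replacing a solution that meets $K$ by one that avoids $K$ lowers its cost in every scenario. A solution avoiding $K$ has the same costs as its projection. □

## 3 Complexity Results

An algorithm with any finite approximation ratio must return the value zero whenever this is optimal. We first show when recognizing this case is hard, and then turn to cuts of size two.

### 3.1 Inapproximability

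**Theorem 1** *Let $q\ge2$ be fixed. On the sets $U_3^t$, it is NP-hard to distinguish instances where two solutions attain the value zero from instances where no $q$ solutions do. Under the Exponential Time Hypothesis, no algorithm decides whether two solutions attain zero in time $2^{o(t)}$ times a polynomial.*

*Proof* Take a 3-uniform hypergraph with $t$ edges, and use one coordinate $(e,v)$ for each edge $e$ and each $v\in e$. The scenario $\xi_v$ has cost one on all coordinates $(e,v)$ and cost zero elsewhere. A solution in $U_3^t$ picks one vertex from each edge, and it costs nothing in $\xi_v$ exactly when $v$ is never picked. Hence a set of scenarios has a common solution of cost zero if and only if the corresponding vertices contain no edge.

It follows that $q$ solutions attain zero if and only if the hypergraph is $q$-colorable. Distinguishing 2-colorable 3-uniform hypergraphs from those that are not $q$-colorable is NP-hard [7]. The second statement follows from the sparsification lemma [10], since the standard reduction from 3-SAT to 2-coloring produces a number of edges linear in the number of clauses. □

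Our main theorem will show that these minors are the only source of such hardness when cuts are bounded. With large cuts there is another source, a variant of catalog segmentation [11].

**Theorem 2** *The sets $X=\{x\in\{0,1\}^n\mid\sum_a x_a=p\}$ satisfy $\tau(X)\le1$. Nevertheless, deciding whether the optimal value is zero is NP-hard on these sets.*

*Proof* The free sets are those of size at most $h=n-p$. For $t\ge2$, condition (1) would require both $|K|+3>h$ and $|K|+4\le h$. Hence $\tau(X)\le1$.

We reduce from the question whether a graph $(V,E)$ has a clique of size $\kappa$, where $\kappa\le|V|$ and $\binom\kappa2\le|E|$. Put $h=2(|V|+|E|)$. Using dummy elements, form disjoint sets $A_1\supseteq E$ and $A_2\supseteq V$ with

$$|A_1|=h-\kappa,\qquad |A_2|=h-|E|+\tbinom\kappa2 .$$

The ground set is $A_1\cup A_2$. It has $n>h$ elements, and we set $p=n-h$. The scenarios are the incidence vectors of $A_1$, of $A_2$, and of $\{u,v,e\}$ for every edge $e=uv$.

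The value is zero if and only if these sets can be split into two groups whose unions each have at most $h$ elements. The sets $A_1$ and $A_2$ must be in different groups. The first group can take any edges that span at most $\kappa$ vertices. The second can take any $|E|-\binom\kappa2$ edges, and no more. So a split exists exactly when there is a clique of size $\kappa$. □

### 3.2 Cuts of Size Two

The weighted Odd Cycle Transversal Problem (OCT) asks for a vertex set of minimum weight whose removal makes a given graph bipartite.

**Theorem 3** *If $\rho(X)\le2$, then (mEm) reduces to OCT. Conversely, OCT reduces to (mEm) on the sets $U_2^t$. Both reductions are polynomial and preserve approximation ratios.*

*Proof* An element that forms a cut by itself belongs to every solution and to no other cut. Such elements add a non-negative constant to the objective, so we discard them.

For every scenario $j$, create a vertex $j$ of prohibitive weight. Join it to a new vertex $(j,a)$ of weight $(\xi_j)_a$ for each element $a$. For every cut $\{a,b\}$ and all $j,j'$, including $j=j'$, join $(j,a)$ to $(j',b)$.

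Given $x_1,x_2$, let $y_j\in\{1,2\}$ be the index of a better solution for scenario $j$. Delete $(j,a)$ whenever $x_{y_j}$ contains $a$. The deleted weight equals the objective value. Color $j$ with $y_j$ and all remaining vertices $(j,a)$ with the other color. This coloring is proper, because each solution meets every cut.

Conversely, take a transversal avoiding the prohibitive vertices, and a proper 2-coloring of the remainder. Let $I_i$ consist of all $a$ such that $(j,a)$ remains for some $j$ of color $i$. Then $I_i$ contains no cut, so some $x_i\in X$ avoids it. The value of $x_1,x_2$ is at most the deleted weight.

For the second reduction, let $(V,E)$ have weights $w_v$, and let $M>\sum_v w_v$. Each factor $U_2$ represents a binary variable $z$ by the pair $(z,1-z)$. We use variables $z_v$ for $v\in V$ and $z_e$ for $e\in E$. Each vertex $v$ gives a scenario with cost $w_v(1-z_v)$. Each edge $e=uv$ gives two scenarios, called its halves at $u$ and at $v$, with costs

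$$M(z_u+z_e)\qquad\text{and}\qquad M(z_v+1-z_e).$$

Let $D$ be a transversal, and let $\chi$ be a proper 2-coloring of $V\setminus D$. Assign the two halves of each edge to different solutions, so that the half at $v\notin D$ goes to solution $\chi(v)$. In solution $i$, choose $z_e$ to suit the half assigned to it, and set $z_v=1$ exactly if $v\notin D$ and $\chi(v)\ne i$. The total cost is $w(D)$.

Conversely, consider two solutions of value less than $M$. Let $D$ contain the vertices with $z_v=0$ in both, so that $w(D)$ is at most their value. Color each $v\notin D$ by the index of a solution with $z_v=1$. All halves at $v$ must then be served by the other solution. The two halves of an edge cannot be served by the same solution, so the coloring is proper. If the value is at least $M$, we return $D=V$. □

**Corollary 1** *Let $X=\{x\in\{0,1\}^n\mid x_n=1\}$, and allow costs of either sign provided that all objective values are non-negative. Then (mEm) with $k=2$ is equivalent to OCT under ratio-preserving reductions. By [13], it does not belong to APX unless $P=NP$.*

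*Proof* Expand each scenario around one of its minimizers. It becomes a non-negative constant plus a non-negative combination of the terms $x_a$ and $1-x_a$. So this is the problem on $U_2^{n-1}\times\{1\}$ with non-negative costs, and Theorem 3 applies.

Min-UnCut asks for the fewest edges whose removal makes a graph bipartite. By [13], approximating it within any fixed factor is NP-hard. It reduces to OCT by subdividing every edge twice, with weight one on the new vertices and prohibitive weight on the old ones. □

The preprint [13] is used only for statements about APX.

### 3.3 Classes Closed under Products

**Theorem 4** *Let $\mathcal X$ be a class of feasible sets closed under Cartesian products.*

1. *If all cuts have size at most one, then (mEm) on $\mathcal X$ is solvable in polynomial time.*
2. *If the largest cut size is two, then it is equivalent to OCT under ratio-preserving reductions.*
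3. *If some cut has size at least three, then it has no polynomial-time approximation with finite ratio unless $P=NP$. This remains true if the algorithm may return any fixed number of solutions and is compared with the best two.*

*Proof* In the first case, $X$ has a unique minimal element, which is optimal in every scenario. Otherwise, let $C$ be a cut of some fixed $Y\in\mathcal X$, and let $2\le s\le|C|$. Choose $L\subseteq C$ with $|L|=s$ and put $K=C\setminus L$. All proper subsets of $C$ are free, so the resulting minor is $U_s$. Hence $Y^t$ has the minor $U_s^t$. Now apply Lemma 1 with Theorems 1 and 3. □

The third conclusion holds for the two constrained problems tested in [6]. For shortest paths in a directed grid, keep only a chain of $2\times3$ subgrids and a final path to the target. In each subgrid, a path chooses one of three vertical edges. For spanning trees in a complete graph, keep only copies of $K_4$ sharing one vertex. In each copy, the three edges at a vertex form a cut.

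If we allow signs as in Corollary 1, the exception becomes smaller still.

**Theorem 5** *Fix $Y\subseteq\{0,1\}^d$ with $|Y|\ge2$. Consider (mEm) with $k=2$ on the sets $Y^t\times\{1\}$, with costs of either sign and non-negative objective values. If $Y$ is affinely isomorphic to some $\{0,1\}^m$, the problem is equivalent to OCT. Otherwise, deciding whether its optimal value is zero is NP-hard.*

*Proof* The last coordinate allows affine costs, so the first statement is Corollary 1.

Let $m$ be the dimension of $\operatorname{conv}(Y)$. The projection onto $m$ suitable coordinates is injective on the affine hull of $Y$. Hence $|Y|\le2^m$, with equality only if $Y$ is affinely isomorphic to $\{0,1\}^m$. Blind and Blind [4] proved that an $m$-dimensional polytope without triangular 2-faces has at least $2^m$ vertices. In the remaining case, $\operatorname{conv}(Y)$ therefore has a triangular face $F$.

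Let $f$ be an affine function that is zero on $F$ and positive on $Y\setminus F$. Extend the barycentric coordinates of $F$ to affine functions $\lambda_1,\lambda_2,\lambda_3$. For large $M$, the functions $g_i=\lambda_i+Mf$ are non-negative on $Y$ and positive on $Y\setminus F$. Any two of them vanish together at a vertex of $F$, but all three have no common zero in $Y$. The proof of Theorem 1 now applies, with one copy of $Y$ per edge and with $g_1,g_2,g_3$ replacing its three coordinates. □

### 3.4 Connection to Min-Max-Min Robustness

Replacing the sum in (mEm) by a maximum gives the min-max-min problem. For non-negative objective values, one objective is zero exactly when the other is. So Theorems 1 and 2 and the last statements of Theorems 4 and 5 hold for this problem as well.

## 4 Covering by Graphs

We now drop all closure assumptions. Instead, we fix $r\ge3$ and assume $\rho(X)\le r$. Constants hidden in the $O$-notation may depend on $r$. We write $\tau=\tau(X)$ and $\gamma=r^{r^2}$.

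Graphs in this section may have loops, regarded as one-element edges. A set is *independent* if it contains no edge.

**Definition 3** A *cover* of $X$ is a family of graphs on $\{1,\dots,n\}$ such that a set is free if and only if it is independent in at least one of them.

If $\rho(X)\le2$, the cuts themselves form a cover by one graph. For larger cuts, we prove the following.

**Theorem 6** *If $\rho(X)\le r$, a cover of $X$ can be computed in time $2^{O((\tau+1)^\gamma\log^2n)}$. Every cover of $X$ has at least $(3/2)^\tau$ graphs.*

To obtain a cover, we need to predict, for each cut, a pair of its elements that a given free set does not contain. We first show that few cuts can be entirely unpredictable in this sense. We then bound the number of wrong predictions.

### 4.1 Shattered Cuts

Call a cut *large* if it has at least three elements. A family $\mathcal S$ of large cuts is *shattered over* a set $K$ if

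$$K\cup\bigcup_{C\in\mathcal S}p_C$$

is free for every choice of pairs $p_C\subset C$. Let $\sigma$ be the largest size of a family shattered over the empty set.

**Lemma 2** *We have $\sigma< A^\gamma$, where $A=r\,2^{r^2}(\tau+1)$.*

*Proof* A *selection* from a family $\mathcal S$ chooses a possibly empty subset $S_C\subseteq C$ for each $C\in\mathcal S$. We call it free if its union is free. A selection that is not free contains a cut in its union. It therefore stays non-free when we keep at most $r$ suitable sets $S_C$ and discard the others.

For $s\ge3$ and $b\ge0$, consider the following property of $\mathcal S$, which passes to subfamilies.

> $P(s,b)$: A selection is free whenever all its sets have size at most $s$ and at most $b$ of them have size exactly $s$.

A shattered family has $P(3,0)$. By the observation above, $P(s,r)$ implies $P(s+1,0)$. No non-empty family has $P(r+1,0)$, since one could select an entire cut.

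We claim that a family $\mathcal S$ of size $m=A\mu^r$ with $P(s,b)$, where $\mu\ge1$ is an integer, has a subfamily of size $\mu$ with $P(s,b+1)$.

First fix a subfamily $\mathcal B'$ and a selection from it whose sets have size at most $s$, exactly $b$ of them having size $s$. Let $K$ be its union. Suppose that $t$ distinct cuts in $\mathcal S\setminus\mathcal B'$ have subsets $S_1,\dots,S_t$ of size $s$ such that no $K\cup S_i$ is free. We show that $t\le\tau$. By $P(s,b)$,

$$K\cup S_1'\cup\dots\cup S_t'\ \text{ is free for all proper subsets } S_i'\subsetneq S_i. \tag{2}$$

The sets $K,S_1,\dots,S_t$ are pairwise disjoint. Indeed, suppose that $v\in S_i$ also lies in $K$ or in another set $S_j$. Taking $S_i'=S_i\setminus\{v\}$, and $S_j'=\{v\}$ in the latter case, would make $K\cup S_i$ free by (2). Now choose triples $T_i\subseteq S_i$ and add all sets $S_i\setminus T_i$ to $K$. The result satisfies (1), so $t\le\tau$.

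Call a subfamily $\mathcal B\subseteq\mathcal S$ of size at most $r$ *bad* if it violates $P(s,b+1)$. A violating selection has exactly $b+1$ sets of size $s$, because $P(s,b)$ holds. Removing one of these sets leaves a selection of the kind just considered. There are at most $(2^rm)^{d-1}$ such selections on $d-1$ cuts, and each can be completed by at most $\tau$ cuts. Hence there are at most $\tau(2^rm)^{d-1}$ bad subfamilies of size $d$.

Choose $\mu$ members of $\mathcal S$ uniformly at random. The expected number of bad subfamilies among them is at most

$$\sum_{d=1}^r\tau(2^rm)^{d-1}\Big(\frac\mu m\Big)^d\le\frac{r\,2^{r^2}\tau\mu^r}{m}<1 .$$

So some choice contains no bad subfamily. Any violation of $P(s,b+1)$ is witnessed by at most $r$ cuts, so this choice has $P(s,b+1)$. This proves the claim.

Finally, put $m_0=1$ and $m_{i+1}=Am_i^r$. Passing from $P(3,0)$ to $P(r+1,0)$ takes $r(r-2)$ applications of the claim. A shattered family of size $m_{r(r-2)}$ would thus contain a one-member family with $P(r+1,0)$, which is impossible. Therefore $\sigma<m_{r(r-2)}\le A^\gamma$. □

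### 4.2 Construction of the Cover

For a set $K$ and a family $\mathcal R$ of large cuts, let $\Phi(K,\mathcal R)$ be the number of subfamilies of $\mathcal R$ shattered over $K$. The empty subfamily is counted whenever $K$ is free. As there are at most $n^r$ cuts, we have

$$1\le\Phi(K,\mathcal R)\le(n^r+1)^\sigma\qquad\text{for free }K. \tag{3}$$

**Lemma 3** *Every $C\in\mathcal R$ contains a pair $p$ such that*

$$\Phi(K\cup p,\mathcal R\setminus\{C\})\le\Big(1-\tbinom r2^{-1}\Big)\,\Phi(K,\mathcal R).$$

*Proof* Write $\Phi(K,\mathcal R)=a+b$, where $a$ counts the shattered subfamilies without $C$ and $b$ counts those with $C$. Let $q=\binom{|C|}2\ge3$.

A subfamily of $\mathcal R\setminus\{C\}$ that is shattered over some $K\cup p$ is also shattered over $K$. If it is shattered over $K\cup p$ for all $q$ pairs $p\subset C$, then adding $C$ gives a family shattered over $K$. Consequently,

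$$\sum_{p\subset C}\Phi(K\cup p,\mathcal R\setminus\{C\})\le(q-1)a+b\le(q-1)\,\Phi(K,\mathcal R).$$

A pair with the smallest summand satisfies the assertion. □

The following procedure predicts that such pairs are absent from the free set, and branches on a wrong prediction. We start it with $K=\emptyset$, with $\mathcal R$ the family of all large cuts, and with $F$ the family of all other cuts.

> **Cover**$(K,\mathcal R,F)$
>
> 1. If $K$ is not free, stop.
> 2. For each $C\in\mathcal R$, compute a pair $p_C\subset C$ as in Lemma 3.
> 3. Output the graph with edge set $F\cup\{p_C\mid C\in\mathcal R\}$.
> 4. For each $C\in\mathcal R$ and each $v\in C$, call Cover$(K\cup p_C,\ \mathcal R\setminus\{C\},\ F\cup\{\{v\}\})$.

*Proof of Theorem 6* In every call, each cut outside $\mathcal R$ contains a member of $F$. So every cut contains an edge of every output graph, and all independent sets of these graphs are free.

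Conversely, let $I$ be free. We follow calls in which $K\subseteq I$ and no member of $F$ lies in $I$. The initial call has this property, and no such call stops in Step 1. If no pair $p_C$ lies in $I$, then $I$ is independent in the current output graph. Otherwise, choose $C$ with $p_C\subseteq I$. Since $I$ is free, there is some $v\in C\setminus I$, and the call for $C$ and $v$ again has the property. As $\mathcal R$ shrinks in each step, we reach a graph in which $I$ is independent. Hence the output is a cover.

By Lemma 3 and (3), the recursion has depth $O((\sigma+1)\log n)$. Each call makes at most $rn^r$ further calls. The cuts are found by testing all sets of size at most $r$. Subfamilies of shattered families are shattered, so $\Phi$ can be evaluated in time $n^{O(\sigma+1)}$ by listing them in order of size. The total time is $2^{O((\sigma+1)\log^2n)}$, and Lemma 2 gives the stated bound. The procedure need not know $\sigma$ or $\tau$.

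For the lower bound, consider the $3^\tau$ free sets in (1), and one graph of a cover. Suppose that the sets among them that are independent in this graph use all three pairs of some $T_i$. Then $K\cup p$ is independent for each pair $p\subset T_i$. Since edges have at most two elements, $K\cup T_i$ is independent, and hence free. This contradicts (1). So each graph accounts for at most $2^\tau$ of the $3^\tau$ sets. □

## 5 Approximation and Minor-Closed Classes

We use the randomized polynomial-time $O(\sqrt{\log N})$-approximation of Agarwal et al. [1] for Min 2CNF Deletion. This problem asks for an assignment to $N$ Boolean variables that minimizes the weight of violated clauses, each clause having at most two literals.

**Theorem 7** *Fix $r\ge3$. For non-negative costs, $k=2$ and $\rho(X)\le r$, Problem (mEm) has a randomized $O(\sqrt{\log(n+l)})$-approximation. Its running time is*

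$$2^{O((\tau(X)+1)^\gamma\log^2n)}$$

*times a polynomial in the input size. If $\rho(X)\le2$, the running time is polynomial.*

*Proof* Compute a cover and consider each ordered pair $G_1,G_2$ of its graphs. Introduce a two-valued variable $y_j\in\{1,2\}$ for each scenario. For $i\in\{1,2\}$ and each element $a$, introduce a Boolean variable $z_{i,a}$, and let $I_i=\{a\mid z_{i,a}\text{ is true}\}$.

For every edge $ab$ of $G_i$, including loops, add the clause $\neg z_{i,a}\vee\neg z_{i,b}$ with prohibitive weight. For all $i,j,a$, add the clause $(y_j\ne i)\vee z_{i,a}$ with weight $(\xi_j)_a$. An assignment violating a prohibitive clause is improved by making all $z_{i,a}$ false, so we may assume that none is violated. Then $I_1$ and $I_2$ are free, and the violated weight is

$$\sum_{j=1}^l\ \sum_{a\notin I_{y_j}}(\xi_j)_a .$$

The oracle provides solutions $x_i$ avoiding $I_i$, and their objective value is at most this weight.

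The zero sets of two optimal solutions are independent in some pair of graphs of the cover. For that pair, the minimum violated weight is at most the optimum of (mEm). We apply [1] to every pair and return the best result. If $\rho(X)\le2$, there is only one pair to consider. □

By Theorem 1, the dependence on $\tau(X)$ cannot be made subexponential in $\tau(X)$, unless the Exponential Time Hypothesis fails for randomized algorithms.

**Theorem 8** *Let $\mathcal X$ be a minor-closed class of feasible sets whose cuts have bounded size. For non-negative costs and $k=2$, the following holds.*

1. *If $\mathcal X$ excludes some $U_2^t$, then (mEm) is solvable in polynomial time.*
2. *If $\mathcal X$ contains all $U_2^t$ but excludes some $U_3^t$, then (mEm) is at least as hard to approximate as OCT. By [13], it is not in APX unless $P=NP$. It has a randomized $O(\sqrt{\log(n+l)})$-approximation in quasi-polynomial time.*
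3. *If $\mathcal X$ contains all $U_3^t$, then (mEm) has no polynomial-time approximation with finite ratio unless $P=NP$.*

*Proof* The first case follows from known results. The minimal elements of $X$ are the minimal transversals of its cuts, and our minors correspond to the usual clutter minors of the family of cuts. Yolov [14] proved that a clutter of bounded rank has polynomially many minimal transversals if it excludes $t$ disjoint pairs as a minor, for fixed $t$. For bounded rank, these transversals can be listed in output-polynomial time [8]. We then try all pairs of them.

In the second case, $\tau$ is bounded on $\mathcal X$, so Theorem 3, Corollary 1 and Theorem 7 apply. The third case is Theorem 1. □

The bound on the cuts cannot be removed. The feasible sets of Theorem 2 form a minor-closed class that excludes even $U_2^2$, yet they admit no finite ratio unless $P=NP$.

The second case contains more than families of vertex covers.

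**Example 1** Take elements $a_i,b_i,c_i$ for $1\le i\le m$, and let the cuts be the triples $\{a_i,b_j,c_j\}$ with $i\le j$. There are $m$ disjoint large cuts, and $K=\{a_1\}$ gives the minor $U_2^m$.

Still, $\tau=1$. Since all cuts have size three, any two triples in (1) would be disjoint cuts $\{a_i,b_j,c_j\}$ and $\{a_{i'},b_{j'},c_{j'}\}$, say with $i<i'$. But the union of their pairs $\{a_i,b_j\}$ and $\{b_{j'},c_{j'}\}$ contains the cut $\{a_i,b_{j'},c_{j'}\}$. Hence these sets and their minors fall into the second case.

## 6 Conclusion

The inapproximability theorem of Buchheim and Pruente extends from three solutions to two for shortest paths, for spanning trees, and for every product-closed class with a cut of size at least three. On the feasible set for which they stated it, the case $k=2$ instead has exactly the approximability of Odd Cycle Transversal. For non-negative costs and bounded cuts, the minors $U_3^t$ are the only obstruction to approximation in quasi-polynomial time.

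We have not determined the best ratio in the middle case, which would require settling that of OCT. We also do not know whether quasi-polynomial time can be replaced by polynomial time in Theorem 8. Finally, classes that have unbounded cuts and are not closed under products remain unclassified. Theorem 2 shows that they involve further obstructions.
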